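# A SHORT PROOF OF THE GAUSSIAN APPROXIMATION FOR THE DIRECT INDEX ESTIMATOR IN A SINGLE-INDEX MODEL

Claude

*Autonomous unpublished manuscript*

Hristache, Juditsky and Spokoiny estimate the index vector of a single-index model by recomputing an average derivative about $2\log n$ times, with windows adapted to the previous estimate. Their main theorem says that the final error equals a Gaussian vector of order $n^{-1/2}$ plus a remainder of order $n^{-2/3}\log n$. We give a short proof under the same assumptions. The procedure reads only $O(\log n)$ linear functionals of the noise. Although these are chosen adaptively, the noise can be replaced by a vector of length $O(\sqrt{\log n})$ without changing any iterate. One chi-square bound therefore suffices, and the rest of the proof is deterministic least squares. The exceptional probability improves from order $(\log n)/n$ to $1/n$.

*AMS 2000 subject classifications.* Primary 62G05; secondary 62G20.

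*Key words and phrases.* Single-index model, average derivative, structural adaptation, Gaussian conditioning.

## 1. Introduction

Consider the single-index regression model

$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=g_0(x^\top\theta^*),\qquad i=1,\dots,n,\tag{1.1}$$

with nonrandom design points $X_i\in[0,1]^d$. The link $g_0$ and the unit vector $\theta^*$ are unknown, and $\theta^*$ is to be estimated.

The average derivative method of Stoker (1986) and Powell, Stock and Stoker (1989) recovers $\theta^*$ as the direction of an averaged gradient of $f$. Hristache, Juditsky and Spokoiny (2001), cited below as HJS, iterate this method, using each estimate to reshape the smoothing windows of the next step. Their Theorem 1 gives a Gaussian approximation at the rate $n^{-1/2}$ in every dimension. The approach was extended to several indices by Hristache, Juditsky, Polzehl and Spokoiny (2001) and by Dalalyan, Juditsky and Spokoiny (2008). Related adaptive weights appear in Xia (2007) and in Kokot, Hemmady, Thiyageswaran and Meila (2026).

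The difficulty in the analysis is that the weights depend on the noise which they average. HJS deal with it by a bound that is uniform over the possible pilot estimates. They differentiate the coefficients of the estimator, inverse design matrices included, with respect to the shape of the window. They then bound the supremum of a Gaussian field by a net argument, and carry a nonlinear recursion along a chain of events, one for each iteration. We know of no other proof of their theorem.

The proof given here needs no uniform stochastic bound. Once its weights are fixed, an iteration reads just $d$ linear functionals of the data. The whole run thus depends on the noise only through its projection onto a random subspace of dimension $O(\log n)$, and the squared length of this projection is $\sigma^2$ times a chi-square variable. After this reduction, operator norms are enough. A single least squares inequality controls both bias and noise, and the normal equations control the effect of changing the window.

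The Gaussian fact behind the reduction is known. It is a standard tool in lower bounds for adaptive sensing [see, e.g., Kacham and Woodruff (2023), Section 2.3]. Similar conditioning underlies the analysis of iterative schemes in Bolthausen (2014) and Bayati and Montanari (2011). From HJS we keep the rescaled coordinates and the idea of showing inductively that the actual windows stay close to the ideal ones. Every auxiliary result we use is proved below.

Section 2 recalls the estimator and Section 3 states the results. Section 4 contains the proofs, apart from the Gaussian lemma, which is in the Appendix.

## 2. Estimation procedure

The procedure estimates the average gradient

$$\beta^*=\frac1n\sum_{i=1}^n\nabla f(X_i).$$

We suppose that $\beta^*\ne0$ and fix the sign of $\theta^*$ by $\theta^*=\beta^*/|\beta^*|$. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm and $X_{ij}=X_j-X_i$.

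**2.1. Iterative procedure.** Start from $\hat\beta_0=0$. For $k=1,\dots,m$:

1. Put $S_k=(I+\rho_k^{-2}\hat\beta_{k-1}\hat\beta_{k-1}^\top)^{1/2}$.
2. For each $i$, let $\widehat{\nabla f}_k(X_i)$ be the slope $b$ of the pair $(c,b)\in\mathbb R\times\mathbb R^d$ minimizing
$$\sum_{j=1}^n(Y_j-c-b^\top X_{ij})^2\,K\big(|S_kX_{ij}|^2/h_k^2\big).$$
3. Put $\hat\beta_k=n^{-1}\sum_i\widehat{\nabla f}_k(X_i)$.

The outputs are $\hat\beta=\hat\beta_m$ and $\hat\theta=\hat\beta/|\hat\beta|$. To have them defined everywhere, set $\hat\beta_k=0$ if one of the local problems is singular, and let $\hat\theta$ be a fixed unit vector if $\hat\beta=0$. These conventions do not affect the results.

**2.2. Choice of parameters.** Let $D=4\vee d$ and $C_0\ge1$. The rule (2.6) of HJS amounts to

$$\rho_k=e^{-(k-1)/6},\qquad h_k=C_0n^{-1/D}e^{(k-1)/(2D)},\qquad m=k(n)=\lceil2\log n\rceil .$$

Hence

$$2^{-1/2}\le h_k\le C_0,\qquad n^{-1/3}\le\rho_k\le2n^{-1/3}\qquad\text{for }k=m-1,\,m.\tag{2.1}$$

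Since $h_k\rho_k$ decreases in $k$, we also have

$$n^{-1/3}/2\le h_k\rho_k\le C_0n^{-1/D}\qquad\text{for all }k\le m.\tag{2.2}$$

## 3. Theoretical properties of the index estimator

Write $f(x)=g(x^\top\beta^*)$, where $g(u)=g_0(u/|\beta^*|)$.

**3.1. Assumptions.** The conditions are those of HJS.

ASSUMPTION 1 (Kernel). On $\mathbb R_+$ the function $K$ is nonincreasing and of class $C^1$. It equals $1$ at the origin and vanishes on $[1,\infty)$.

ASSUMPTION 2 (Errors). The vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$ has the law $\mathcal N(0,\sigma^2I_n)$.

ASSUMPTION 3 (Link function). The link $g$ has a second derivative, and $|g(v)-g(u)-(v-u)g'(u)|\le C_g|v-u|^2$ for all real $u,v$.

The design condition is expressed in the coordinates in which the ideal window of step $k$ is the unit ball. Put

$$P_k=\big(I+\rho_k^{-2}\beta^*\beta^{*\top}\big)^{-1/2},\qquad Z_{ij}=h_k^{-1}P_k^{-1}X_{ij},\qquad \bar Z_{ij}=\binom1{Z_{ij}},$$

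and, for a positive definite $d\times d$ matrix $U$,

$$K_{ij}(U)=K(Z_{ij}^\top UZ_{ij}),\qquad N_i(U)=\sum_jK_{ij}(U),\qquad \mathcal V_i(U)=\sum_jK_{ij}(U)\bar Z_{ij}\bar Z_{ij}^\top .$$

The dependence of these quantities on $k$ is suppressed.

ASSUMPTION 4 (Design). For some constants $C_V$, $C_K$ and $\alpha>0$, the following hold whenever $k\le m$ and $\|U-I\|\le\alpha$.

(i) Every $\mathcal V_i(U)$ is invertible, and $N_i(U)\|\mathcal V_i(U)^{-1}\|\le C_V$.

(ii) For every $j$, $\sum_iK_{ij}(U)/N_i(U)\le C_K$.

HJS also require (ii) with $|K'|$ in the numerator and a constant $C_{K'}$. We do not need this condition. Decreasing $\alpha$ if necessary, we take $\alpha\le1/2$.

The kernel and $C_0$ are regarded as fixed parts of the procedure. The letter $C$ denotes constants that depend only on these and on $d,\sigma,C_g,C_V,C_K,\alpha$. Finally, $z_n=(1+2\log n+2\log\log n)^{1/2}$.

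**3.2. Accuracy of the estimator $\hat\theta$.**

THEOREM 1. *Suppose that Assumptions 1–4 are satisfied and $\beta^*\neq0$. For all sufficiently large $n$ there is a centered Gaussian vector $\gamma^*$ with $\mathbf E|\gamma^*|^2\le2\sigma^2C_V^2C_K^2|\beta^*|^{-2}$ such that*

$$\mathbf P\left(\Big|\hat\theta-\theta^*-\frac{\gamma^*}{\sqrt n}\Big|>\frac{Cz_n^2n^{-2/3}}{|\beta^*|}\right)\le\frac1n .\tag{3.1}$$

REMARK 1. This contains Theorem 1 of HJS, where the right side is $3k(n)/n$ and it is assumed that $|\beta^*|>4\sqrt2\,\sigma C_VC_Kz_nn^{-1/2}$.

REMARK 2. As in Remark 3 of HJS, the required sample size may depend on the model, here on $f$. The proof shows that it can be chosen uniformly over $n^{-1/3}\le|\beta^*|\le B$ for any fixed $B$. Section 4.3 treats functions $f$ that change with $n$ so as to make $|\beta^*|$ smaller still.

**3.3. Properties of the estimator $\hat\beta$.** Theorem 1 follows by normalization from the next result.

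THEOREM 2. *Suppose that Assumptions 1–4 are satisfied and $|\beta^*|\le B$. Let $n\ge n_0$, where $n_0$ depends only on $B$ and on the quantities allowed in $C$. There is a centered Gaussian vector $\xi^*$ with $\mathbf E|\xi^*|^2\le2\sigma^2C_V^2C_K^2$ such that, on an event of probability at least $1-1/n$,*

$$|P_m(\hat\beta-\beta^*)|\le Cz_nn^{-1/2}\tag{3.2}$$

*and, if $d\ge2$,*

$$\big|P_m(\hat\beta-\beta^*)-\xi^*/\sqrt n\big|\le Cz_n^2n^{-2/3}.\tag{3.3}$$

**3.4. Comments.** The argument of HJS uses two properties of the design that are not listed in their Assumption 4. The proof of their Lemma 3 uses

$$\sum_j|K'(Z_{ij}^\top UZ_{ij})|\le C_{K'}N_i(U),\tag{3.4}$$

although the assumption concerns sums over $i$. Dalalyan, Juditsky and Spokoiny (2008) impose a condition of this type separately. In addition, the first iteration uses spherical windows, whose matrix $U$ need not lie within distance $\alpha$ of $I$. Lemma 1 below is included only to settle these two points, so that the theorem holds under the assumptions as stated. It is through this lemma that our constants involve $\alpha$, where those in the proof of HJS involve $C_{K'}$; see Remark 3.

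Our argument relies on the normality in Assumption 2. It does not cover the extension to other error laws that HJS mention in their comments.

## 4. Proofs

We first study one iteration with a given window. This part is deterministic. Fix $k$ and write $h,\rho,P$ for $h_k,\rho_k,P_k$. Note that $|P\beta^*|\le\rho$.

For $y\in\mathbb R^n$, the coefficients of the local linear fit at $X_i$ are

$$s_i(U,y)=\mathcal V_i(U)^{-1}\sum_jK_{ij}(U)\bar Z_{ij}y_j .$$

Let $A(U)=A_k(U)$ be the $d\times n$ matrix that sends $y$ to the last $d$ coordinates of $n^{-1}\sum_is_i(U,y)$. If some $\mathcal V_i(U)$ is singular, put $A(U)=0$. The change of variables $X_{ij}=hPZ_{ij}$ turns step $k$ of the procedure into

$$h_kP_k\hat\beta_k=A_k(U_k)Y,\qquad U_k=P_kS_k^2P_k,\tag{4.1}$$

where $Y=\mathbf f+\varepsilon$ and $\mathbf f=(f(X_j))_{j\le n}$. Define

$$\kappa(U)=\max_j\sum_i\|\mathcal V_i(U)^{-1}\|K_{ij}(U).$$

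By Assumption 4,

$$\|U-I\|\le\alpha\quad\Longrightarrow\quad\kappa(U)\le C_VC_K\ \text{ and }\ \|U^{-1}\|\le2.\tag{4.2}$$

PROPOSITION 1. *Let $U$ be positive definite, with all $\mathcal V_i(U)$ invertible. Then:*

(i) $\|A(U)\|\le\sqrt{\kappa(U)/n}$;

(ii) $|A(U)\mathbf f-hP\beta^*|\le\sqrt{\kappa(U)}\,C_g\|U^{-1}\|h^2\rho^2$;

(iii) *if $d\ge2$ and $\|U-I\|\le\alpha$, then $\|A(U)-A(I)\|\le C\|U-I\|/\sqrt n$.*

We use two counting bounds. The first is the classical covering argument for kernel weights; compare Devroye and Wagner (1980) and Spiegelman and Sacks (1980). The second says that the design cannot pile up at the boundary of a window. Let $\tau\in(0,1]$ be the smallest zero of $K$. The upper left entry of $\mathcal V_i(I)$ is $N_i(I)$, so $C_V\ge1$. Put

$$\eta=\frac{\alpha}{4C_V}\le\frac18,\qquad J_i=\{j:|Z_{ij}|^2\le\tau(1+\eta)\}.$$

LEMMA 1. (i) *For all $j$ and $R\ge1$, $\sum_{i:\,|Z_{ij}|\le R}N_i(I)^{-1}\le CR^d$.*

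(ii) *If $d\ge2$, then $\#J_i\le CN_i(I)$ for all $i$.*

PROOF. (i) Choose $r>0$ with $K(r^2)\ge1/2$, and split the ball of radius $R$ into at most $CR^d$ cells of diameter at most $r$. Suppose that a cell contains $Z_{ij}$ for exactly $p$ indices $i$. Since $Z_{ij}-Z_{i'j}=Z_{ii'}$, each of these indices has $N_i(I)\ge p/2$. So the cell contributes at most $2$ to the sum.

(ii) For a unit vector $e$, put $q_e(z)=|z|^2-(e^\top z)^2$ and define the symmetric matrix $U_e$ by

$$z^\top U_ez=(1-\eta)|z|^2+\alpha q_e(z).$$

Then $\|U_e-I\|\le\alpha$. Assumption 4(i), applied in a direction orthogonal to $e$, gives

$$\sum_jq_e(Z_{ij})K_{ij}(U_e)\ge N_i(U_e)/C_V .$$

The terms with $q_e(Z_{ij})\le1/(2C_V)$ add up to at most half of the right side, and no term exceeds $2$. Hence at least $N_i(U_e)/(4C_V)$ indices $j$ have both $q_e(Z_{ij})>1/(2C_V)$ and $K_{ij}(U_e)>0$. For these indices,

$$(1-\eta)|Z_{ij}|^2<\tau-2\eta\le\tau(1-\eta)^2,$$

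so that $K_{ij}(I)\ge K(\tau(1-\eta))>0$. This proves $N_i(U_e)\le CN_i(I)$.

Every $z$ in the ball $|z|^2\le\tau(1+\eta)$ satisfies $K(z^\top U_ez)>0$ when $e$ is parallel to $z$. By compactness, there are a finite set $E$ of unit vectors and $c>0$, depending only on $d,K,\alpha,C_V$, with $\sum_{e\in E}K(z^\top U_ez)\ge c$ on this ball. Thus $c\,\#J_i\le\sum_{e\in E}N_i(U_e)\le CN_i(I)$. □

PROOF OF PROPOSITION 1. A least squares fit is an orthogonal projection for the weighted scalar product. Hence $s_i=s_i(U,y)$ satisfies $s_i^\top\mathcal V_i(U)s_i\le\sum_jK_{ij}(U)y_j^2$, and so

$$|s_i(U,y)|^2\le\|\mathcal V_i(U)^{-1}\|\sum_jK_{ij}(U)y_j^2 .\tag{4.3}$$

(i) Averaging (4.3) over $i$ gives

$$|A(U)y|^2\le\frac1n\sum_i|s_i(U,y)|^2\le\frac{\kappa(U)}n|y|^2.\tag{4.4}$$

(ii) Write $f(X_j)=f(X_i)+(hP\nabla f(X_i))^\top Z_{ij}+r_{ij}$. If $K_{ij}(U)>0$, then $|Z_{ij}|^2\le\|U^{-1}\|$, and Assumption 3 yields

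$$|r_{ij}|\le C_g\big(h\,Z_{ij}^\top P\beta^*\big)^2\le C_g\|U^{-1}\|h^2\rho^2 .$$

The fit reproduces affine functions. Therefore $A(U)\mathbf f-hP\beta^*$ consists of the last $d$ coordinates of $n^{-1}\sum_is_i(U,r_i)$, where $r_i=(r_{ij})_{j\le n}$. By (4.3), its squared length is at most

$$\frac1n\sum_{i,j}\|\mathcal V_i(U)^{-1}\|K_{ij}(U)r_{ij}^2\le\kappa(U)\big(C_g\|U^{-1}\|h^2\rho^2\big)^2 .$$

(iii) Put $t=\|U-I\|$. For $t>\eta/2$ the claim follows from (i) and (4.2), so let $t\le\eta/2$. For $j\notin J_i$ both $K_{ij}(U)$ and $K_{ij}(I)$ vanish, because $(1-\eta/2)(1+\eta)\ge1$. For $j\in J_i$ we have $|Z_{ij}|^2\le2$, and the two weights differ by at most $2t\sup|K'|$. Subtracting the normal equations for $U$ from those for $I$ gives

$$\mathcal V_i(I)\{s_i(I,y)-s_i(U,y)\}=\sum_j\{K_{ij}(I)-K_{ij}(U)\}\,\bar Z_{ij}\,\{y_j-\bar Z_{ij}^\top s_i(U,y)\}.$$

By Assumption 4(i),

$$|s_i(I,y)-s_i(U,y)|\le\frac{Ct}{N_i(I)}\sum_{j\in J_i}\big(|y_j|+|s_i(U,y)|\big).$$

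Sum over $i$, using Lemma 1(i) for the first term and Lemma 1(ii) for the second. Together with the Cauchy–Schwarz inequality, (4.4) and (4.2), this gives

$$n\,|A(U)y-A(I)y|\le Ct\Big(\sum_j|y_j|+\sum_i|s_i(U,y)|\Big)\le Ct\sqrt n\,|y|.\qquad\square$$

REMARK 3. In (iii), Lemma 1 serves only to bound the row and column sums of the array $|K_{ij}(U)-K_{ij}(I)|/N_i(I)$ by $Ct$. Suppose that, as in the proof of HJS, one is given both (3.4) and their condition on sums of $|K'|$ over $i$. Then $N_i\le e^{C_{K'}}N_i(I)$ on the segment from $I$ to $U$, and integration along this segment bounds both sums by $2C_{K'}e^{C_{K'}}t$. In that case (iii) holds for every $d$ without Lemma 1, and the constants $C$ involve $C_{K'}$ instead of $\alpha$.

**4.1. Proof of Theorem 2.** Take $n$ so large that $m\ge3$ and $p=d(m+1)\le n$.

*Step 1: replacing the noise.* List the $p$ rows of the matrices

$$A_m(I),\ A_1(U_1),\ A_2(U_2),\ \dots,\ A_m(U_m)$$

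in this order. The first two matrices are nonrandom. By (4.1), $\hat\beta_k$ is a function of $A_k(U_k)$ and $A_k(U_k)\varepsilon$, and $\hat\beta_k$ determines $A_{k+1}(U_{k+1})$. By induction, each row is a Borel function of the scalar products of the earlier rows with $\varepsilon$. Lemma 2 of the Appendix now provides a random vector $\tilde\varepsilon$ with

$$A_m(I)\varepsilon=A_m(I)\tilde\varepsilon,\qquad A_k(U_k)\varepsilon=A_k(U_k)\tilde\varepsilon\quad(k\le m),$$

such that, with probability at least $1-1/n$,

$$|\tilde\varepsilon|\le\sigma(2p+4\log n)^{1/2}\le Cz_n.\tag{4.5}$$

We work on this one event from now on. By (4.1),

$$h_kP_k(\hat\beta_k-\beta^*)=\{A_k(U_k)\mathbf f-h_kP_k\beta^*\}+A_k(U_k)\tilde\varepsilon.\tag{4.6}$$

*Step 2: the windows stay close to the ideal ones.* Put

$$t_k=\frac{|P_k(\hat\beta_k-\beta^*)|}{\rho_k},\qquad\lambda_k=h_k\rho_k+\frac{z_n}{h_k\rho_k\sqrt n}.$$

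By (2.2), $\max_k\lambda_k\to0$ as $n\to\infty$. Apply Proposition 1(i) and (ii) to (4.6). In view of (4.2) and (4.5),

$$\|U_k-I\|\le\alpha\quad\Longrightarrow\quad t_k\le C\lambda_k.\tag{4.7}$$

Next, as in HJS, write $U_{k+1}-I=uu^\top-u^*u^{*\top}$ with $u=P_{k+1}\hat\beta_k/\rho_{k+1}$ and $u^*=P_{k+1}\beta^*/\rho_{k+1}$. Here $|u^*|\le1$. Also $|u-u^*|\le e^{1/6}t_k$, because $|P_{k+1}x|\le|P_kx|$ for all $x$. Thus

$$t_k\le1\quad\Longrightarrow\quad\|U_{k+1}-I\|\le2|u-u^*|+|u-u^*|^2\le4t_k.\tag{4.8}$$

To start the induction, note that $U_1=P_1^2$ has its eigenvalues in $[R^{-2},1]$, where $R=1+B$. Since $K$ is nonincreasing,

$$K_{ij}(I)\le K_{ij}(U_1)\le\mathbf 1\{|Z_{ij}|\le R\}.$$

The left inequality shows that $\mathcal V_i(U_1)$ is invertible, with $\|\mathcal V_i(U_1)^{-1}\|\le C_V/N_i(I)$. The right one and Lemma 1(i) then give $\kappa(U_1)\le CR^d$. So Proposition 1 and (4.6) yield $t_1\le CR^{2+d/2}\lambda_1$.

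Choose $n_0$ so that this bound and all the bounds $C\lambda_k$ in (4.7) are at most $\alpha/4$ for $n\ge n_0$. Using (4.8) and (4.7) alternately, we get $\|U_k-I\|\le\alpha$ and $t_k\le C\lambda_k$ for $2\le k\le m$. By (2.1), both $\lambda_{m-1}$ and $\lambda_m$ are at most $Cz_nn^{-1/6}$. This gives $\rho_mt_m\le Cz_nn^{-1/2}$, which is (3.2), and also

$$\|U_m-I\|\le4t_{m-1}\le Cz_nn^{-1/6}.\tag{4.9}$$

*Step 3: the Gaussian term.* The vector $\xi^*=\sqrt n\,h_m^{-1}A_m(I)\varepsilon$ is centered Gaussian, since $A_m(I)$ is nonrandom. By Step 1,

$$h_m\Big\{P_m(\hat\beta-\beta^*)-\frac{\xi^*}{\sqrt n}\Big\}=\{A_m(U_m)\mathbf f-h_mP_m\beta^*\}+\{A_m(U_m)-A_m(I)\}\tilde\varepsilon .$$

By Proposition 1(ii) and (2.1), the first term has length at most $Cn^{-2/3}$. If $d\ge2$, then Proposition 1(iii), (4.9) and (4.5) bound the second by

$$C\cdot z_nn^{-1/6}\cdot n^{-1/2}\cdot z_n=Cz_n^2n^{-2/3}.$$

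This proves (3.3).

Finally, $A_m(I)$ has $d$ rows and $h_m^2\ge1/2$, so Proposition 1(i) gives $\mathbf E|\xi^*|^2\le2d\sigma^2C_VC_K$. The lower right $d\times d$ block of $\mathcal V_i(I)$ has trace at most $N_i(I)$ and at least $dN_i(I)/C_V$, whence $d\le C_V$. Summing Assumption 4(ii) over $j$ shows that $C_K\ge1$. Therefore $\mathbf E|\xi^*|^2\le2\sigma^2C_V^2C_K^2$. □

**4.2. Proof of Theorem 1.** We have $|\beta^*|\le B:=\max_{[0,1]^d}|\nabla f|$. Moreover, $|\beta^*|$ is bounded away from zero as $n$ grows. Indeed, if $g_0$ is affine, then $|\beta^*|$ is a nonzero constant. Otherwise Assumption 3 gives $2C_g|\beta^*|^2\ge\sup|g_0''|>0$. So it suffices to treat $n^{-1/3}\le|\beta^*|\le B$.

Work on the event of Theorem 2 and put

$$Q=I-\theta^*\theta^{*\top},\qquad\gamma^*=\frac{Q\xi^*}{|\beta^*|},\qquad v=\frac{\hat\beta-\beta^*}{|\beta^*|},\qquad\delta=|P_m(\hat\beta-\beta^*)|.$$

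The vector $\gamma^*$ is centered Gaussian and obeys the required moment bound. Since $QP_m=Q$ and $\|P_m^{-1}\|\le1+|\beta^*|n^{1/3}$, we have

$$\Big|Qv-\frac{\gamma^*}{\sqrt n}\Big|\le\frac{Cz_n^2n^{-2/3}}{|\beta^*|},\qquad|Qv|\le\frac\delta{|\beta^*|},\qquad|v|\le\frac\delta{|\beta^*|}+\delta n^{1/3}.\tag{4.10}$$

The first inequality follows from (3.3) if $d\ge2$, and from $Q=0$ if $d=1$.

By (3.2), $|v|\le2\delta n^{1/3}\le1/2$ for large $n$. Then $\hat\theta=(\theta^*+v)/|\theta^*+v|$ satisfies $\hat\theta^\top\theta^*>0$ and

$$|Q\hat\theta-Qv|\le2|v||Qv|,\qquad 0\le1-\hat\theta^\top\theta^*\le1-(\hat\theta^\top\theta^*)^2=|Q\hat\theta|^2\le4|Qv|^2 .$$

Consequently,

$$|\hat\theta-\theta^*-Qv|\le6|v||Qv|.\tag{4.11}$$

The right side is at most $12\delta^2n^{1/3}/|\beta^*|\le Cz_n^2n^{-2/3}/|\beta^*|$. Together with the first inequality of (4.10), this proves (3.1). □

**4.3. Vanishing average gradients.** This supplement to Remark 2 is not needed for the theorems. Allow $f$ to change with $n$. For every $0<|\beta^*|\le B$ and all $n$ beyond a threshold that depends on $f$ only through $B$ and $C_g$, we have on the event of Theorem 2

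$$\Big|\hat\theta-\theta^*-\frac{\gamma^*}{\sqrt n}\Big|\le Cz_n^2\Big(\frac{n^{-2/3}}{|\beta^*|}+\frac{n^{-1}}{|\beta^*|^2}\Big).\tag{4.12}$$

If $|v|\le1/2$, this follows from (4.10) and (4.11). Otherwise (4.10) and (3.2) give $\delta/|\beta^*|>1/4$ for large $n$, and we use instead $|\hat\theta-\theta^*-Qv|\le2+\delta/|\beta^*|\le36\delta^2/|\beta^*|^2$.

The last term of (4.12) cannot be omitted, so the dependence of the sample size on the model is necessary, both in Theorem 1 and in HJS. To see this, take $d\ge2$, $\sigma>0$ and $f(x)=x^\top\beta^*$ with $|\beta^*|=Mz_nn^{-1/2}$ for any fixed $M>0$. Let the designs satisfy Assumption 4, and put $\omega_n=z_nn^{-1/6}$.

A bound of the form (3.1) would give centered Gaussian vectors $G$ with $\hat\theta-\theta^*-G=O_{\mathbf P}(\omega_n)$. Then $|\theta^*+G|^2=1+O_{\mathbf P}(\omega_n)$, and by symmetry the same holds for $|\theta^*-G|^2$. Adding the two relations gives $|G|^2=O_{\mathbf P}(\omega_n)$, hence $Q\hat\theta=O_{\mathbf P}(\omega_n^{1/2})$. By (3.2), $\sqrt n|\hat\beta|=O_{\mathbf P}(z_n)$. Thus $\sqrt n\,Q\hat\beta\to0$ in probability, and by (3.3) so does $Q\xi^*$.

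However, for a unit vector $e\perp\theta^*$, the vector $y=(e^\top X_j)_{j\le n}$ satisfies $A_m(I)y=h_me$ and $|y|^2\le dn$. By the Cauchy–Schwarz inequality, the Gaussian variable $e^\top\xi^*$ has variance at least $\sigma^2/d$. This is a contradiction.

## APPENDIX

We prove the fact about adaptive Gaussian measurements that was used in Section 4.1.

LEMMA 2. *Let $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ and $p\le n$. Let $a_1,\dots,a_p$ be random vectors in $\mathbb R^n$ such that $a_1$ is constant and $a_l$ is a Borel function of $a_1^\top\varepsilon,\dots,a_{l-1}^\top\varepsilon$. Then there is a random vector $\tilde\varepsilon$ with $a_l^\top\tilde\varepsilon=a_l^\top\varepsilon$ for all $l\le p$ and*

$$\mathbf P\big(|\tilde\varepsilon|^2>\sigma^2(2p+4\log n)\big)\le1/n .$$

PROOF. By scaling we may take $\sigma=1$. Apply the Gram–Schmidt process to $a_1,\dots,a_p$. Whenever $a_l$ lies in the span already constructed, use in its place the first coordinate vector outside that span. This gives orthonormal vectors $e_1,\dots,e_p$ with $a_l\in\operatorname{span}(e_1,\dots,e_l)$. Put

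$$\zeta_l=e_l^\top\varepsilon,\qquad\tilde\varepsilon=\sum_{l\le p}\zeta_le_l .$$

Then $a_l^\top\varepsilon=\sum_{r\le l}(a_l^\top e_r)\zeta_r=a_l^\top\tilde\varepsilon$. The same formula shows inductively that $a_l$ and $e_l$ are Borel functions of $\zeta_1,\dots,\zeta_{l-1}$.

We claim that, given $\zeta_1,\dots,\zeta_{l-1}$, the residual $\varepsilon-\sum_{r<l}\zeta_re_r$ is standard Gaussian on the orthogonal complement of $e_1,\dots,e_{l-1}$. This is clear for $l=1$. Suppose it holds for $l$. Under the conditioning, $e_l$ is a fixed unit vector of that complement. Hence the coordinate $\zeta_l$ of the residual is $\mathcal N(0,1)$ and is independent of the remaining part, which is standard Gaussian on the complement of $e_1,\dots,e_l$. This gives the claim for $l+1$.

It follows that $\zeta_1,\dots,\zeta_p$ are independent $\mathcal N(0,1)$ variables, so $|\tilde\varepsilon|^2=\sum_l\zeta_l^2$ has the $\chi^2_p$ law. Since $\mathbf E\exp(|\tilde\varepsilon|^2/4)=2^{p/2}$, Markov's inequality bounds the probability in question by $2^{p/2}e^{-p/2}/n\le1/n$. □

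## REFERENCES

BAYATI, M. and MONTANARI, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* **57** 764–785.

BOLTHAUSEN, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325** 333–366.

DALALYAN, A. S., JUDITSKY, A. and SPOKOINY, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. *J. Mach. Learn. Res.* **9** 1647–1678.

DEVROYE, L. P. and WAGNER, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* **8** 231–239.

HRISTACHE, M., JUDITSKY, A., POLZEHL, J. and SPOKOINY, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* **29** 1537–1566.

HRISTACHE, M., JUDITSKY, A. and SPOKOINY, V. (2001). Direct estimation of the index coefficient in a single-index model. *Ann. Statist.* **29** 595–623.

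KACHAM, P. and WOODRUFF, D. P. (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

KOKOT, A., HEMMADY, A., THIYAGESWARAN, V. and MEILA, M. (2026). Local EGOP for continuous index learning. arXiv:2601.07061.

POWELL, J. L., STOCK, J. H. and STOKER, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* **57** 1403–1430.

SPIEGELMAN, C. and SACKS, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* **8** 240–246.

STOKER, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica* **54** 1461–1481.

XIA, Y. (2007). A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.* **35** 2654–2690.
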